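# EIGENVECTORS OF THE HATANO–NELSON RING: localization, and condensation away from the real axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-dimensional Hatano–Nelson matrix on a ring of $N$ sites, with fixed hopping asymmetry and with independent, identically distributed, bounded, non-constant real site energies. Its complex eigenvalues were conjectured to have extended eigenvectors. We prove that they do not: with high probability every eigenvector has participation ratio $O((\log N)^3/N)$. For eigenvalues at a fixed distance from the real axis we prove much more. A typical eigenvector is the exponential of a Brownian bridge and is concentrated on a bounded number of sites. Although there are of order $N$ such eigenvectors, they condense on one common set of order $\log N$ sites, and this order is sharp.

> *"Localization was a different matter: very few believed it at the time..."*
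> P. W. Anderson, Nobel lecture (1977)

## 1. Introduction

When Hatano and Nelson [1] studied the depinning of flux lines in a superconductor, they were led to the non-hermitean matrix

$$(H\psi)(n)=e^{h}\psi(n+1)+e^{-h}\psi(n-1)+v_n\psi(n),\qquad n\in\mathbb Z/N\mathbb Z. \tag{1.1}$$

Throughout this paper $h>0$ is fixed, and the $v_n$ are independent, identically distributed, real, bounded and not almost surely constant. They need not have a density.

The eigenvalues of (1.1) are well understood. Let $\gamma(z)$ be the Lyapunov exponent of the chain with $h=0$. Goldsheid and Khoruzhenko [2] showed that the eigenvalues off the real axis are regularly spaced along the curve $\gamma(z)=h$. This curve is present once $h>\min_{\mathbb R}\gamma$. Goldsheid and Sodin [3] treated the eigenvalues that remain real.

The appearance of the curve is generally called the non-hermitean delocalization transition. Feinberg and Zee [4, Section 6] expressed this expectation through the participation ratio

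$$P(\psi)=\frac1N\,\frac{\big(\sum_n|\psi(n)|^2\big)^2}{\sum_n|\psi(n)|^4}. \tag{1.2}$$

They conjectured, with numerical support, that real eigenvalues have localized eigenvectors ($P\to0$) and complex eigenvalues have extended ones ($P$ of order one).

The second half was soon disputed. Silvestrov [5] argued heuristically that $\log|\psi(n)|$ performs a random walk, so that $\psi$ sits near the top of that walk. Hatano and Nelson [6] replied that the extended object is the product of the left and right eigenvectors. Li, Zhang and Zhang [7] have recently reached conclusions like Silvestrov's from numerics and a continuum description. We know of no proof in the literature.

A simple example shows what to expect. If the particle hops in one direction only, then $\psi(n+1)=(z-v_n)\psi(n)$. Thus $\log|\psi|$ is a walk $S_n(z)$ with steps $\log|z-v_n|$, and at an eigenvalue this walk closes up. Its fluctuations, of size $\sqrt N$, give $\psi$ a sharp peak. Now move $z$ by $\epsilon$ along the spectrum. The peak moves to the maximum of $S_n+\epsilon S_n'$, which is a vertex of the convex hull of the planar walk $(S_n,S_n')$. Such a hull has only about $2\log N$ vertices [8]. This suggests that very many eigenvectors must share very few peaks.

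We prove three results for (1.1).

1. For an eigenvalue at a fixed distance from the real axis, $N^{-1/2}\log|\psi|$ converges in law to a Brownian bridge. With probability close to one, nearly all of $\psi$ lies within a bounded distance of its peak. This confirms the predictions of [5].
2. These eigenvectors are of order $N$ in number, but together they occupy of order $\log N$ sites. The upper and lower bounds match.
3. With high probability **every** eigenvector, whatever its eigenvalue, has $P\le C(\log N)^3/N$.

The first half of the conjecture in [4] is therefore true, and the second half is false at every strength of disorder.

The condensation in the second result seems not to have been predicted. Its nearest relative is Longhi's erratic skin localization [9]. There a random imaginary gauge field multiplies all eigenvectors by the same envelope. Here the envelope changes with the eigenvalue, and this produces the logarithm.

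The plan of the paper is as follows. Section 2 sets up the formalism. Section 3 describes a single eigenvector. Section 4, the central one, proves condensation. Section 5 treats the whole spectrum, and Section 6 contains some remarks. A calculation with two impurities is given in the Appendix.

## 2. Continued Fractions and Martingales

Constants $C,c>0$ may change from line to line. They never depend on $N$, which is taken large.

### 2.1 The eigenvalue condition

Extend $v$ periodically and put $\psi(n)=e^{-hn}\phi_n$. Then $H\psi=z\psi$ becomes

$$\phi_{n+1}+\phi_{n-1}+v_n\phi_n=z\phi_n,\qquad \phi_{n+N}=e^{hN}\phi_n. \tag{2.1}$$

The ratios $r_n=\phi_{n+1}/\phi_n$ obey

$$r_n=z-v_n-1/r_{n-1}. \tag{2.2}$$

Consider (2.2) for any real sequence obeying the same bound as $v$, with $z$ in a compact subset of the upper half-plane $\mathbb C_+$. Two steps of the recursion map $\mathbb C_+$ into a fixed compact subset of itself, so they contract the hyperbolic metric by a fixed factor. Hence there is a unique two-sided solution $r_n(z)\in\mathbb C_+$. It is holomorphic in $z$ and depends only on $v_n,v_{n-1},\dots$. Changing the $v_m$ with $m\le n-j$, or restarting from $r_{n-j}=\infty$, changes $\log r_n$ by at most $Ce^{-cj}$.

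Let $p_{[m,n]}(z)$ be the characteristic polynomial of the symmetric tridiagonal matrix with diagonal $v_m,\dots,v_n$ and off-diagonal entries $1$. Ratios of successive polynomials solve (2.2) with $r_{m-1}=\infty$. With the corresponding branch of the logarithm,

$$\log p_{[m,n]}=\sum_{k=m}^n\log r_k+O(1). \tag{2.3}$$

Define

$$\Omega(z)=\mathbb E\log r_0(z),\qquad \Omega_N(z)=\frac1N\sum_{n=1}^N\log r_n(z),$$

using an infinite i.i.d. sequence in the first formula and the periodic sequence in the second. Then $\gamma=\operatorname{Re}\Omega$. The zeros of $p_{[1,k]}$ lie in a fixed real interval. So (2.3) shows that $\operatorname{Im}\Omega'$ and $\operatorname{Im}\Omega_N'$ are at most $-c$ on compact sets. In particular both functions are injective on $\mathbb C_+$.

By (2.2), $\operatorname{Im}r_n>\operatorname{Im}r_{n-1}/|r_{n-1}|^2$. Multiplying over a period gives $|e^{N\Omega_N}|>1$, so $e^{N\Omega_N}$ is the larger of the two reciprocal Floquet multipliers. We recover the condition of [2]: a point $z\in\mathbb C_+$ is an eigenvalue exactly when

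$$\Omega_N(z)=h+i\theta,\qquad\theta\in\tfrac{2\pi}N\mathbb Z. \tag{2.4}$$

Its eigenvector is unique up to a factor, and $\psi(n+1)/\psi(n)=e^{-h}r_n$. Therefore

$$\log\Big|\frac{\psi(m+k)}{\psi(m)}\Big|=\log|p_{[m,m+k-1]}(z)|-kh+O(1). \tag{2.5}$$

The lower half-plane is obtained by complex conjugation.

In Sections 2 to 4 we assume $h>\min_{\mathbb R}\gamma$. The limiting curve is $z(\theta)=\Omega^{-1}(h+i\theta)$, defined on a non-empty open set of $\theta$. Fix a finite union $I$ of compact intervals of positive length in this set, and put $I_N=I\cap\frac{2\pi}N\mathbb Z$.

### 2.2 The martingale

Let $U$ be a bounded open set that contains $z(I)$ and has closure in $\mathbb C_+$. Let $\mathcal B$ be the Hilbert space of square-integrable holomorphic functions on $U$. Values and derivatives at points of $z(I)$ are uniformly bounded functionals on $\mathcal B$.

We use Gordin's decomposition [10]. For the i.i.d. sequence let $\mathcal F_n=\sigma(v_m:m\le n)$, and put

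$$g_n=\sum_{j\ge1}\big(\mathbb E[\log r_{n+j}\mid\mathcal F_n]-\Omega\big),\qquad D_n=\log r_n-\Omega+g_n-g_{n-1}. \tag{2.6}$$

These are bounded in $\mathcal B$ and depend exponentially weakly on the remote past. The $D_n$ are stationary ergodic martingale differences. With $M_k=D_1+\dots+D_k$,

$$\log p_{[1,k]}=k\,\Omega+M_k+O(1). \tag{2.7}$$

When (2.7) is applied to consecutive sites of the ring, we supply them with an auxiliary independent past.

For a bounded real-linear functional $\lambda:\mathcal B\to\mathbb R$, put $\Sigma(\lambda)=\mathbb E\,\lambda(D_0)^2$. The weak dependence on the past gives

$$\mathbb E\big[\lambda(M_{n+k}-M_n)^2\mid\mathcal F_n\big]=k\,\Sigma(\lambda)+O(\|\lambda\|^2). \tag{2.8}$$

**Lemma 1.** *Let $z\in U$, $\alpha\in\mathbb R$ and $\zeta\in\mathbb C$, with $(\alpha,\zeta)\ne(0,0)$. Then $\lambda(f)=\operatorname{Re}\big(\alpha f(z)+\zeta f'(z)\big)$ satisfies $\Sigma(\lambda)>0$.*

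The proof is in the Appendix and works at every point of $\mathbb C_+$. In particular

$$\sigma(z)^2=\mathbb E(\operatorname{Re}D_0(z))^2>0 .$$

### 2.3 The view from one site

Since $N\Omega_N=N\Omega+M_N+O(1)$ and $\mathbb E\|M_N\|^2\le CN$, the event

$$\mathcal E=\{\|\Omega_N-\Omega\|\le\Lambda N^{-1/2}\}$$

has probability at least $1-C/\Lambda^2$. It is invariant under rotations of the ring. We fix $\Lambda$ large and from now on let constants depend on it.

On $\mathcal E$, Rouché's theorem gives for each $\theta\in I_N$ a solution $z_\theta$ of (2.4), with $|z_\theta-z(\theta)|\le CN^{-1/2}$. Let $\psi_\theta$ be its eigenvector, normalized in $\ell^2$. These eigenvalues exist with probability tending to one.

Moreover $\Omega_N\to\Omega$ locally uniformly in probability, and the spectrum is bounded. So for any $\delta>0$ we can choose $I$ so that, with probability tending to one, the $z_\theta$ include all eigenvalues with $\operatorname{Im}z\ge\delta$.

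Let $M^+$ be the martingale built from $v_1,v_2,\dots$, and $M^-$ the one built from $v_0,v_{-1},\dots$. Put

$$Y^\pm_k(\theta)=\mp\operatorname{Re}M_k^\pm(z(\theta)).$$

The polynomial $p$ is unchanged when its sites are reversed. Replacing $z_\theta$ by $z(\theta)$ in (2.5) costs $O(k/\sqrt N)$, and $\gamma(z(\theta))=h$. Hence, on $\mathcal E$,

$$\log\Big|\frac{\psi_\theta(1)}{\psi_\theta(1\pm k)}\Big|=Y_k^\pm(\theta)+O\Big(1+\frac k{\sqrt N}\Big),\qquad 0\le k\le N/4. \tag{2.9}$$

In this range of $k$ the two martingales are independent.

## 3. The Shape of a Single Eigenvector

A *peak* of $\psi$ is a site where $|\psi|$ is largest. For $x\ge0$ we call a site $n$ *$x$-high* if $|\psi(n)|\ge e^{-x}\|\psi\|_\infty$. The *weight* of a unit vector $\psi$ on a set is the sum of $|\psi(n)|^2$ over that set.

**Theorem 1.** *Let $\theta_N\in I_N$ tend to $\theta$. Write $\psi=\psi_{\theta_N}$ and $\sigma=\sigma(z(\theta))>0$, and let $B$ be a standard Brownian bridge.*

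*(a) The process $N^{-1/2}\log|\psi(1+\lfloor Nt\rfloor)/\psi(1)|$, $0\le t\le1$, converges in law to $\sigma B$ in the uniform norm.*

*(b) Let $\chi^TH=z_{\theta_N}\chi^T$ and $\chi^T\psi=1$. With probability tending to one, $c/N\le|\chi(n)\psi(n)|\le C/N$ for all $n$. The condition number $\|\chi\|_2\|\psi\|_2$ of the eigenvalue satisfies*

$$N^{-1/2}\log\big(\|\chi\|_2\|\psi\|_2\big)\ \longrightarrow\ \sigma\,(\max B-\min B)\quad\text{in law}.$$

*(c) For every $\varepsilon>0$ there is $R$ such that, for large $N$ and with probability at least $1-\varepsilon$, the weight of $\psi$ within distance $R$ of a peak is at least $1-\varepsilon$.*

### 3.1 The Brownian bridge

Write $z=z_{\theta_N}$. By (2.5) and (2.7),

$$\log|\psi(1+k)/\psi(1)|=\operatorname{Re}M_k(z)+k(\gamma(z)-h)+O(1).$$

The left side vanishes at $k=N$. It therefore equals $\operatorname{Re}(M_k-\frac kNM_N)(z)+O(1)$.

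By Doob's inequality, $N^{-1/2}\max_{k\le N}\|M_k\|$ is bounded in probability. So $z$ may be replaced by $z(\theta)$ with an error $o(\sqrt N)$ in probability. The invariance principle for stationary ergodic square-integrable martingale differences [11] now gives (a).

For (b), note that $H^T$ is the reflected model. Thus $\chi(n)=e^{hn}\tilde\phi_n$, where $\tilde r_n=\tilde\phi_{n-1}/\tilde\phi_n$ is the continued fraction of the reflected sequence. The Wronskian

$$\phi_{n+1}\tilde\phi_n-\phi_n\tilde\phi_{n+1}=\chi(n)\psi(n)\,\big(r_n-1/\tilde r_{n+1}\big)$$

does not depend on $n$, and the last factor lies in a fixed compact subset of $\mathbb C_+$. Up to a common factor, all the products $\chi(n)\psi(n)$ therefore lie in a fixed compact subset of the lower half-plane. This gives the bounds on $|\chi(n)\psi(n)|$. Consequently

$$\log(\|\chi\|_2\|\psi\|_2)=\log\max|\psi|-\log\min|\psi|+O(\log N),$$

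and (b) follows from (a).

### 3.2 Staying above a wall

By (2.9), site $1$ can be high only if two martingales stay above a wall for a long time. The following estimate allows the wall to move.

**Lemma 2.** *Let $W_k$ be an adapted process with given $W_0\ge0$ and increments bounded by $K$. Suppose that, given the past, $W_{k+1}-W_k$ has mean at most $\beta_k$ and second moment at least $1$, where the $\beta_k\ge0$ are deterministic. Let $\tau$ be the first time that $W_k\le0$. Then*

$$\mathbb P(\tau>n)\le\frac{C_K(1+W_0)}{\sqrt{n+1}}\exp\Big(C_K\sum_{k<n}\frac{\beta_k}{\sqrt{k+1}}\Big).$$

*Proof.* Put $w_k=W_k+K$ and $R=\sqrt n$. We claim that

$$\sqrt n\;\mathbb P(\tau>n)\le3w_0+3\sum_{k<n}\beta_k\,\mathbb P(\tau>k). \tag{3.1}$$

This is trivial if $R\le w_0$. Otherwise let $T$ be the minimum of $\tau$, $n$, and the first time that $w_k\ge R$. Then $0\le w_T\le2R$.

Let $F(w)=w(3R-w)$. Before time $T$, the conditional mean increment of $F(w_k)$ is at most $3R\beta_k-1$. Hence

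$$\mathbb E[F(w_T)+T]\le3R\Big(w_0+\sum_{k<n}\beta_k\mathbb P(\tau>k)\Big).$$

The variable $F(w_T)+T$ is non-negative, and it is at least $n$ when $\tau>n$. This proves (3.1). The discrete Gronwall inequality, applied to $\sqrt{n+1}\,\mathbb P(\tau>n)$, completes the proof. ∎

We always apply this lemma at multiples of a fixed large integer $b$. By (2.8) and Lemma 1, we can choose $b$ so that the $b$-step increments of $Y^\pm(\theta)$ have conditional variance at least $2$, for all $\theta\in I$.

**Lemma 3.** *Let $\theta_0\in I$. Let $Z_x$ be the number of sites that are $x$-high for at least one $\psi_\theta$ with $\theta\in I_N$ and $|\theta-\theta_0|\le1/\log N$. Then, uniformly in $\theta_0$ and $x\ge0$,*

$$\mathbb E[Z_x;\mathcal E]\le C(1+x)^2 .$$

*Proof.* By rotation invariance, the left side is $N$ times the probability that $\mathcal E$ holds and site $1$ is counted. For the $\theta$ in question,

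$$|Y_k^\pm(\theta)-Y_k^\pm(\theta_0)|\le\epsilon\|M_k^\pm\|,\qquad\epsilon=C/\log N .$$

So if site $1$ is counted, (2.9) shows that both processes

$$W_k^\pm=x+C+\frac{Ck}{\sqrt N}+Y_k^\pm(\theta_0)+\epsilon\sqrt{1+k+\|M_k^\pm\|^2} \tag{3.2}$$

are positive for $k\le N/4$.

The square root has bounded increments. The expression under it has bounded conditional mean increments, so by concavity those of the square root are at most $C/\sqrt{k+1}$. Lemma 2 thus applies with

$$\beta_k=\frac C{\sqrt N}+\frac{C}{\log N\,\sqrt{k+1}},\qquad\text{for which}\qquad\sum_{k<N}\frac{\beta_k}{\sqrt{k+1}}\le C .$$

Each of the two independent processes stays positive with probability at most $C(1+x)/\sqrt N$. ∎

Sort the sites by height. The weight of $\psi_\theta$ off its $x$-high sites is at most $\sum_{j\ge0}e^{-2(x+j)}Z_{x+j+1}$. Similarly $\|\psi_\theta\|_\infty^{-2}\le\sum_{j\ge0}e^{-2j}Z_{j+1}$. Therefore

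$$\mathbb E\Big[\max_{|\theta-\theta_0|\le1/\log N}\ \sum_{n\text{ not }x\text{-high}}|\psi_\theta(n)|^2;\ \mathcal E\Big]\le Ce^{-x},\qquad \mathbb E\big[\|\psi_\theta\|_\infty^{-2};\mathcal E\big]\le C. \tag{3.3}$$

### 3.3 The high sites are close together

To prove (c), choose $\Lambda$ and then $x$ large. By (3.3), it remains to show that all $x$-high sites are likely to lie within distance $R$ of a peak.

Let $1\le m\le N/32$. Suppose that $\mathcal E$ holds, site $1$ is a peak, and site $1+k$ is $x$-high for some $k\in[m,2m)$. By (2.9), the process

$$W_k=C+Ck/\sqrt N+Y^+_k(\theta_N)$$

then does three things:

- It stays positive until time $m$.
- It is at most $C(1+x+m/\sqrt N)$ at some multiple of $b$ in $[m,2m+b]$.
- It stays positive for $N/8$ steps after the first such time.

Apply Lemma 2 at time zero, again at that stopping time, and once more to $Y^-$. Then sum over the $N$ positions of the peak and the two directions. On $\mathcal E$, an $x$-high site at distance in $[m,2m)$ from a peak has probability at most

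$$CN\cdot\frac1{\sqrt m}\cdot\frac{1+x+m/\sqrt N}{\sqrt N}\cdot\frac1{\sqrt N}=C\Big(\frac{1+x}{\sqrt m}+\sqrt{\frac mN}\Big).$$

Summing over dyadic $m$, the distances between $R$ and $\kappa N$ contribute at most $C(1+x)R^{-1/2}+C\sqrt\kappa$. Distances above $\kappa N$ contribute $o(1)$ by (a), because a Brownian bridge almost surely has a unique maximum. Taking $\kappa$ small and $R$ large completes the proof of Theorem 1. ∎

## 4. Condensation

We now look at all the $\psi_\theta$ together. Their mean weight at site $n$ is

$$\rho(n)=\frac1{|I_N|}\sum_{\theta\in I_N}|\psi_\theta(n)|^2 .$$

For an orthonormal family of this size, localized or not, one would have $\rho(n)\le C/N$ everywhere.

**Theorem 2.** *Let $h>\min_{\mathbb R}\gamma$ and let $I$ be as in Section 2. For every $\varepsilon>0$ there is $C$ such that, for large $N$, the following hold with probability at least $1-\varepsilon$.*

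*(a) The number of sites that are a peak of some $\psi_\theta$, $\theta\in I_N$, lies between $C^{-1}\log N$ and $C\log N$.*

*(b) Some set of at most $C\log N$ sites has $\rho$-weight at least $1-\varepsilon$. No set of at most $C^{-1}\log N$ sites has $\rho$-weight above $\varepsilon$.*

*(c) One set of at most $C\log N\,(\log\log N)^2$ sites carries all but $C/\log N$ of the weight of every $\psi_\theta$, $\theta\in I_N$.*

### 4.1 Upper bounds

Let $\mathcal A_x$ be the set of sites that are $x$-high for some $\psi_\theta$. Cover $I$ by $C\log N$ of the windows in Lemma 3. That lemma and (3.3) give

$$\mathbb E[|\mathcal A_x|;\mathcal E]\le C(1+x)^2\log N,\qquad \mathbb E[\rho(\mathcal A_x^c);\mathcal E]\le Ce^{-x},$$

$$\mathbb E\Big[\max_{\theta\in I_N}\sum_{n\notin\mathcal A_x}|\psi_\theta(n)|^2;\ \mathcal E\Big]\le Ce^{-x}\log N .$$

Take $\Lambda$ large and use Markov's inequality. The choice $x=0$ gives the upper bound in (a). A large fixed $x$ gives the first half of (b). The choice $x=2\log\log N$ gives (c).

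### 4.2 Staying inside a wedge

For the lower bounds we show that two eigenvectors stop sharing sites once $|\theta-\theta'|\gg1/\log N$. A common high site confines a planar martingale to a wedge slightly narrower than a half-plane. This costs a small power of $N$, which we extract by the familiar method of Lyapunov functions [12].

**Lemma 4.** *There is $c>0$ with the following property. If $\theta,\theta'\in I_N$ and $|\theta-\theta'|\le c$, the number $Z'_x$ of sites that are $x$-high for both $\psi_\theta$ and $\psi_{\theta'}$ satisfies*

$$\mathbb E[Z_x';\mathcal E]\le C(1+x)^3N^{-c|\theta-\theta'|}.$$

*Proof.* By Lemma 3 we may assume that $\epsilon=|\theta-\theta'|$ lies in $(0,1]$. Define the planar martingale

$$y_k=y_0+\frac{Y_k^+(\theta)+Y_k^+(\theta')}2,\qquad t_k=\frac{Y_k^+(\theta)-Y_k^+(\theta')}{2\epsilon}.$$

As $\epsilon\to0$, the two functionals that define it tend, up to sign and uniformly in $\theta$, to

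$$\operatorname{Re}f(z(\theta))\qquad\text{and}\qquad\tfrac12\operatorname{Re}\big(z'(\theta)f'(z(\theta))\big).$$

Here $z'(\theta)\ne0$. Use Lemma 1, compactness and (2.8). For $c$ small and $b$ large, the $b$-step increments of $(y,t)$ have conditional covariance at least twice the identity. They are bounded by a constant $K$. None of these constants depends on $\epsilon$.

Suppose that $\mathcal E$ holds and site $1$ is $x$-high for both vectors. Take $y_0=x+C+R_0$, with $R_0\ge4K$ to be chosen. By (2.9),

$$y_k-\epsilon|t_k|\ge R_0\quad(k\le\sqrt N),\qquad y_k+Ck/\sqrt N>0\quad(k\le N/4). \tag{4.1}$$

Let $\tau$ be the first multiple of $b$ at which $y_k-\epsilon|t_k|<R_0$. At multiples of $b$ up to and including $\tau$ we have $y\ge\epsilon|t|$.

Put $s=\sqrt{y^2+t^2}$ and $a=c_1\epsilon$, where $0<c_1\le1$, and consider

$$F(y,t)=s^{a}\Big(y-\frac\epsilon4\,s\Big).$$

When $y\ge\epsilon|t|$ we have $\epsilon s\le2y$, so $F\ge y^{1+a}/2$.

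Let $e$ be a unit vector orthogonal to $(y,t)$. The Hessian of $s^ay$ is $O(as^{a-1})$, and the Hessian of $s^{1+a}$ is at least $s^{a-1}ee^T$. Thus

$$\nabla^2F\le s^{a-1}\Big(-\frac\epsilon4\,ee^T+Ca\Big),\qquad|\nabla^3F|\le C\epsilon\,s^{a-2}.$$

By Taylor's formula, the conditional mean $b$-step increment of $F$ before time $\tau$ is at most

$$\epsilon\,s^{a-1}\Big(-\frac14+Cc_1+\frac C{R_0}\Big).$$

This is negative if $c_1$ is small and $R_0$ is large. The stopped process is then a non-negative supermartingale.

Let $n$ be the largest multiple of $b$ not exceeding $\sqrt N$. We obtain $\mathbb E[y_n^{1+a};\tau>n]\le2y_0^{1+a}$. Lemma 2 gives $\mathbb P(\tau>n)\le Cy_0/\sqrt n$. Separating the cases $y_n\le n^{1/4}$ and $y_n>n^{1/4}$,

$$\mathbb E[y_n;\tau>n]\le Cy_0\,n^{-1/4}+2y_0^{1+a}n^{-a/4}\le Cy_0^2\,N^{-a/8}.$$

Now apply Lemma 2 from time $n$. On $\{\tau>n\}$, the second condition in (4.1) has conditional probability at most $Cy_n/\sqrt N$. So (4.1) has probability at most $C(1+x)^2N^{-1/2-a/8}$.

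The independent condition on $Y^-(\theta)$ has probability at most $C(1+x)/\sqrt N$. Multiplying the two bounds and summing over the $N$ sites proves the lemma. ∎

### 4.3 Lower bounds

Sorting sites by height again, Lemma 4 gives, for $|\theta-\theta'|\le c$,

$$\mathbb E\Big[\sum_n|\psi_\theta(n)|^2|\psi_{\theta'}(n)|^2;\ \mathcal E\Big]\le\sum_{j\ge1}e^{-2(j-1)}\,\mathbb E[Z'_j;\mathcal E]\le CN^{-c|\theta-\theta'|}.$$

Divide $I$ into finitely many intervals of length at most $c$. Average over $\theta$ and $\theta'$ in each interval, and combine the intervals using the convexity of the square. The result is

$$\mathbb E\Big[\sum_n\rho(n)^2;\ \mathcal E\Big]\le\frac C{\log N}. \tag{4.2}$$

By the inequalities of Markov and Cauchy–Schwarz, with probability as close to one as we wish,

$$\rho(\mathcal S)\le\sqrt{C|\mathcal S|/\log N}\qquad\text{for every set of sites }\mathcal S. \tag{4.3}$$

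This proves the second half of (b).

The set $\mathcal A_0$ of peaks has $\rho$-weight at least the average of $\|\psi_\theta\|_\infty^2$ over $\theta$. By Jensen's inequality this is at least the reciprocal of the average of $\|\psi_\theta\|_\infty^{-2}$, and that average is bounded in probability by (3.3). So (4.3) gives $|\mathcal A_0|\ge C^{-1}\log N$. Theorem 2 is proved. ∎

## 5. The Whole Spectrum

So far we have stayed away from the real axis. This leaves room for extended states near the points where the curve meets it. We now exclude them.

**Theorem 3.** *Let $h>0$ and $A\ge1$. There is $C$ such that, for large $N$ and with probability at least $1-N^{-A}$, every eigenvector $\psi$ of $H$ satisfies*

$$\#\{n:\ |\psi(n)|\ge N^{-A}\|\psi\|_\infty\}\le C(\log N)^3,\qquad P(\psi)\le\frac{4C(\log N)^3}N .$$

The second bound follows from the first. If the set has $k$ elements, then

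$$\|\psi\|_2^2\le\sqrt k\,\|\psi\|_4^2+N^{-1}\|\psi\|_\infty^2\le2\sqrt k\,\|\psi\|_4^2 .$$

### 5.1 Transfer matrices

The spectrum lies in a fixed closed disc $\mathcal K$. Put

$$T_n(z)=\begin{pmatrix}z-v_n&-1\\1&0\end{pmatrix},\qquad T_{m,n}=T_n\cdots T_{m+1}.$$

The vectors $\Phi_n=(\phi_{n+1},\phi_n)^T$ satisfy $\Phi_n=T_{m,n}\Phi_m$.

We use two known facts about i.i.d. products of bounded matrices in $SL_2(\mathbb C)$. Suppose that the group generated by their support is unbounded and preserves no non-empty finite set of lines.

- Furstenberg's theorem states that $n^{-1}\mathbb E\log\|T_{0,n}\xi\|\to\gamma>0$, uniformly in the unit vector $\xi$ [13, Chapter 4].
- For real matrices, $(\log\|T_{0,n}\|-n\gamma)/\sqrt n$ converges to a Gaussian law of positive variance [14, Theorem 1.1].

The hypothesis holds for every $z$. Indeed, if $T$ and $T'$ correspond to two different values of $v$, then $TT'^{-1}$ and $T^{-1}T'$ are non-trivial upper and lower unipotent matrices.

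The next lemma is a uniform version of Le Page's argument [15].

**Lemma 5.** *Uniformly in $z\in\mathcal K$ and in unit vectors $\xi$,*

$$\log\|T_{0,n}\xi\|=n\gamma(z)+X_n+O(1),$$

*where $X_n$ is a martingale with bounded increments and*

$$\mathbb E[(X_{n+k}-X_n)^2\mid\mathcal F_n]=k\,\sigma(z)^2+O(1).$$

*Both $\gamma$ and $\sigma$ have positive minima on $\mathcal K$.*

*Proof.* Each $z$ has a neighbourhood and an $n_0$ for which $\mathbb E\log\|T_{0,n_0}\xi\|\ge1$ for all $\xi$. Expanding in $\alpha$ gives $\mathbb E\|T_{0,n_0}\xi\|^{-2\alpha}\le1-\alpha$ for small $\alpha>0$. By iteration and compactness, $\mathbb E\|T_{0,n}\xi\|^{-2\alpha}\le Ce^{-cn}$ on $\mathcal K$.

On the projective line use the distance $d(\xi,\xi')=|\det(\xi,\xi')|$ between unit vectors. A matrix $T\in SL_2$ divides this distance by $\|T\xi\|\|T\xi'\|$. Hence

$$\mathbb E\,d(T_{0,n}\xi,T_{0,n}\xi')^\alpha\le Ce^{-cn}d(\xi,\xi')^\alpha .$$

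Let $Q$ be the transition operator of the chain of directions $\xi_n$. For every $\alpha$-Hölder function $f$, the last bound shows that $Q^nf$ converges exponentially fast to a constant in Hölder norm.

Applied to $f(\xi)=\mathbb E\log\|T_1\xi\|$, this gives a Hölder solution of $g-Qg=f-\gamma$. Then

$$X_n=\log\|T_{0,n}\xi\|-n\gamma+g(\xi_n)-g(\xi_0)$$

is the required martingale. Applied to the conditional variance of one increment, it gives the variance formula.

The functions $\gamma$ and $\sigma^2$ are continuous, being uniform limits of $n^{-1}$ times the mean and the variance of $\log\|T_{0,n}\xi\|$. For real $z$, the second fact above gives $\sigma>0$. For $z\in\mathbb C_+$ we have $T_{0,n}(1,0)^T=(p_{[1,n]},p_{[1,n-1]})^T$, so $\sigma$ agrees with its earlier definition and is positive by Lemma 1. Conjugation covers the lower half-plane. ∎

### 5.2 Time spent near the maximum

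**Lemma 6.** *Fix $z\in\mathcal K$, $m\ge0$, a unit vector $\xi$, and constants $A',A''>0$. Put*

$$S_n=\log\|T_{m,n}\xi\|-h(n-m),\qquad\Delta=A''\log N .$$

*With probability at least $1-N^{-A'}$, for every $n'\in[m,N]$ at most $C(\log N)^3$ times $n\in[m,n']$ satisfy $S_n\ge\max_{[m,n']}S-\Delta$. The constant is uniform in $z$, $m$ and $\xi$.*

*Proof.* Fix an integer $L\in[0,CN]$. Call $n$ a *visit* if $S_n\ge L-\Delta-1$ and $S$ has not exceeded $L$ up to time $n$. We claim that after any visit, with conditional probability at least $c$, no visit occurs more than $C\Delta^2$ steps later.

A $k$-step increment of $X$, for large $k$, has conditional mean zero, variance at least $ck$ and fourth moment at most $Ck^2$. By the Hölder and Paley–Zygmund inequalities it exceeds $c\sqrt k$ with probability at least $c$. Choose $k=O(\Delta^2)$ with $c\sqrt k\ge3\Delta$. There are two cases.

If $\gamma-h\ge-\Delta/k$, then on this event $S$ rises by at least $2\Delta-O(1)$. It passes $L$, and the visits end.

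If $\gamma-h<-\Delta/k$, a visit $j\ge4k$ steps later requires $X$ to rise by at least $j\Delta/(2k)\ge cj/\Delta$. By Doob's inequality on dyadic ranges, this happens for some $j\ge j_0$ with probability at most $C\Delta^2/j_0$. That is below $1/2$ for a suitable $j_0=O(\Delta^2)$.

The claim is proved. The number of visits therefore exceeds $Ci\Delta^2$ with probability at most $(1-c)^i$. Take $i$ to be a large multiple of $\log N$, sum over $L$, and use the level $L=\lceil\max_{[m,n']}S\rceil$. ∎

### 5.3 From a net of energies to all eigenvectors

An eigenvalue depends on the disorder, so Lemma 6 does not apply to it directly. We compare its eigenvector with walks at a net of fixed energies. The comparison is in the spirit of the avalanche principle [16] and of [17].

Let $\ell=\lceil K\log N\rceil$, with $K$ large. Put $\gamma_0=\min_{\mathcal K}\gamma$, $\mu=e^{\gamma_0\ell/2}$ and $A_j=T_{j\ell,(j+1)\ell}$. Choose a net of at most $e^{C\ell}$ points of $\mathcal K$, so fine that each $z\in\mathcal K$ has a net point $z'$ with $\|A_j(z)-A_j(z')\|\le\mu^{-1}$ for all $j$ and all site energies.

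Call an index $j\ge0$, with $(j+2)\ell\le N$, *good* for $z'$ if at that energy

$$\|A_j\|\ge\mu,\qquad\|A_{j+1}\|\ge\mu,\qquad\|A_{j+1}A_j\|\ge\mu^{-1/2}\|A_{j+1}\|\|A_j\| .$$

By Lemma 5 and Azuma's inequality, an index is bad with probability at most $e^{-c_2\ell}$, where $c_2$ does not depend on $K$. Fix $K$ so that $N\le e^{c_2\ell/2}$ and $N\le\mu^{1/2}$.

These events are independent for indices of equal parity. So the probability that some net point has at least $2q$ bad indices is at most $2e^{C\ell}(Ne^{-c_2\ell})^q$. This is below $N^{-A}/2$ for a large constant $q$.

We also require the conclusion of Lemma 6, with $A''$ large, for every net point, every $m\le N$ and both coordinate vectors. There are polynomially many cases, so this fails with probability below $N^{-A}/2$ if $A'$ is large. The rest of the argument is deterministic.

Let $j$ be good. Let $u_j$ be a left singular unit vector of $A_j(z')$ for its larger singular value. Goodness implies

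$$\|A_{j+1}(z')u_j\|\ge\tfrac12\mu^{-1/2}\|A_{j+1}(z')\| .$$

Suppose that $\xi$ is a unit vector with $\|A_j(z)\xi\|\ge1$. The component of $A_j(z)\xi$ orthogonal to $u_j$ has norm at most $2/\mu$. Its normalization $\xi'$ is therefore within $C/\mu$ of a unimodular multiple of $u_j$, and

$$\|A_{j+1}(z)\xi'\|=\|A_{j+1}(z')u_j\|\,\big(1+O(\mu^{-1/2})\big)\ge1. \tag{5.1}$$

This also holds for $z=z'$. Thus a solution that fails to decrease over one good block keeps growing through the following good blocks. Up to the error in (5.1), its growth factors do not depend on the solution.

Now take any eigenvector, with eigenvalue $z$. The quantity $e^{-hn}\|\Phi_n\|$ is comparable to $|\psi(n)|+|\psi(n+1)|$. Apart from $O(\ell)$ sites, the ring is covered by boundedly many runs of good blocks. In each run let $j^*$ be the first block over which $\|\Phi\|$ does not decrease, if there is one.

Before block $j^*$, or throughout the run if there is none, $e^{-hn}\|\Phi_n\|$ falls by a factor of at least $e^{h\ell}$ per block. Within a block it changes by a factor of at most $e^{C\ell}$. So only $O(\ell)$ of these sites can have $|\psi(n)|\ge N^{-A}\|\psi\|_\infty$.

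From $m=j^*\ell$ onwards, compare with the walk $S_n$ at energy $z'$, started from a coordinate vector $\xi$ with $\|A_{j^*}(z')\xi\|\ge1$. By (5.1) and $N\mu^{-1/2}\le1$,

$$\log\big(e^{-hn}\|\Phi_n\|\big)=\text{const}+S_n+O(\ell)$$

until the end of the run. At a site with $|\psi(n)|\ge N^{-A}\|\psi\|_\infty$, the walk is thus within $A''\log N$ of its maximum on this stretch. By Lemma 6 there are at most $C(\log N)^3$ such sites. Adding over the runs proves Theorem 3. ∎

## 6. Concluding Remarks

Theorem 1 shows that both sides of the exchange [5, 6] were right. The product $\chi(n)\psi(n)$ is spread evenly over the ring, while each factor is sharply peaked. It also explains how order $N$ linearly independent vectors can share order $\log N$ sites. They are nearly dependent, and the logarithms of the condition numbers are of order $\sqrt N$.

The next two remarks are heuristic. First, the profile should look flat as long as $N\sigma^2\lesssim1$. The state displayed in [4] has $N=100$ and lies near the top of the spectral curve, where a rough expansion in the disorder gives $\sigma^2\approx10^{-2}$. This would account for the participation ratio of $0.8$ found there.

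Second, the convex hull picture suggests that the number of peaks is asymptotic to $\pi^{-1}\mathcal L\log N$. Here $\mathcal L$ is the length of the curve $\theta\mapsto\operatorname{Re}D_0(z(\theta))/\sigma(z(\theta))$, $\theta\in I$, on the unit sphere of $L^2$. We have proved only the order of magnitude.

Our results say nothing about dimensions two and higher.

## Appendix: Two impurities

We prove Lemma 1. Suppose that $\Sigma(\lambda)=0$. Then $\lambda(D_n)=0$ almost surely. By continuity this holds for every sequence with values in the support of $v$.

Take two such sequences that differ at finitely many sites, and sum (2.6) over a long interval for each. The terms in $g$ cancel in the limit. Hence $\lambda(\log d)=0$, where

$$d(z)=\prod_n\frac{\tilde r_n(z)}{r_n(z)}=\lim_{k\to\infty}\frac{\tilde p_{[-k,k]}(z)}{p_{[-k,k]}(z)}\ne0$$

is the perturbation determinant. The branch of the logarithm is irrelevant because $\alpha$ is real.

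Choose two distinct points $v_*$ and $v_*+u$ of the support, with $v_*\ne\operatorname{Re}z$. Let the first sequence be constantly $v_*$. Its continued fraction $r\in\mathbb C_+$ satisfies $r+1/r=z-v_*$ and $|r|>1$. Its Green's function is $r^{-|n|}/(r-1/r)$. Since $r$ is neither real nor purely imaginary, $r^2$ is not real.

Put $w=u/(r-1/r)$. One impurity of value $v_*+u$ gives $d=1-w$. Two impurities at distance $n$ give $d=(1-w)^2-w^2r^{-2n}$. Subtracting twice the first identity from the second,

$$\lambda\big(\log(1-q\,r^{-2n})\big)=0\quad\text{for all }n\ge1,\qquad q=\frac{w^2}{(1-w)^2}\ne0. \tag{A.1}$$

Expanding the logarithm for large $n$ gives

$$\operatorname{Re}\Big[\Big(\alpha q+\zeta q'-2n\,\zeta q\,\frac{r'}r\Big)r^{-2n}\Big]=O\big(n|r|^{-4n}\big). \tag{A.2}$$

Write $r^{-2}=|r|^{-2}e^{i\varphi}$. Since $e^{i\varphi}$ is not real, $\operatorname{Re}(\beta e^{in\varphi})\to0$ forces $\beta=0$.

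Dividing (A.2) by $n|r|^{-2n}$ therefore gives $\zeta qr'=0$. As $r'\ne0$, we get $\zeta=0$. Dividing next by $|r|^{-2n}$ gives $\alpha=0$, a contradiction. ∎

The lemma uses hopping in both directions. In the one-way chain with two-valued disorder, $|z-v_n|$ can be constant, and isolated extended states do occur [18].
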